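# Second order error asymptotics for the quadrature of $(\boldsymbol b,\varepsilon)$-holomorphic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest worst case error with which a deterministic algorithm can integrate bounded $(\boldsymbol b,\varepsilon)$-holomorphic functions over $[-1,1]^{\mathbb N}$ from $N$ point values. The measure is uniform, and holomorphy refers to unions of polydiscs. For $b_j\sim\theta j^{-r}$ with $r>1$ we prove that this error equals
$$N^{-(2r-1)}\exp\big((\kappa+o(1))(\log N)^{r/(2r-1)}\big),\qquad \kappa=(4r-2)\,(1.4348\ldots\cdot\theta/\varepsilon)^{1/(2r-1)}.$$
The slow approach to the rate $2r-1$, observed for Smolyak quadrature by Zech and Schwab, is thus unavoidable in the worst case. On nested sparse grids anchored at the origin, with optimal index sets, points and weights, $\kappa$ is replaced by exactly $\sqrt2\,\kappa$. Such grids therefore miss the optimal error by more than any power of $\log N$.

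For every positive, nonincreasing, summable $\boldsymbol b$ and $p\in(0,1)$, we also prove that the rate $2/p-1$ is attainable up to a power of $\log N$ if and only if $\sum_{j\le n}b_j^p=O((\log\log n)^{1-p})$.

**Key words:** Smolyak quadrature, holomorphy, lower bounds, preasymptotic behaviour, inverse theorems

## 1 Introduction

Let $U=[-1,1]^{\mathbb N}$ carry the uniform product probability measure $\mu$. Mean values
$$Iu:=\int_U u(\boldsymbol y)\,\mathrm d\mu(\boldsymbol y)\tag{1.1}$$
of solutions to parametric operator equations can be approximated at dimension-independent rates if $u$ extends to a sufficiently large complex domain. A standard hypothesis is $(\boldsymbol b,\varepsilon)$-holomorphy [3, 4], in which $b_j$ measures the influence of the $j$th variable.

For $\boldsymbol b\in\ell^p$, $0<p<1$, Zech and Schwab [11, Thm. 3.3] constructed Smolyak rules with $N$ nested points and error $O(N^{-(2/p-1)})$. Extensions to other symmetric measures and to fully discrete methods are given in [7]. For $b_j=\theta j^{-r}$ the theorem yields every rate below $2r-1$. The experiments in [11, Sec. 4] come close to this rate only for small $\theta$, which is explained there by an analysis of the Taylor coefficients of a model integrand. This leaves open how large the deviation from $N^{-(2r-1)}$ is, and whether another algorithm could avoid it.

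The closest related results concern approximation. Adcock, Dexter and Moraga [1, Thm. 4.4] bound the $L^2$ recovery error of $(\boldsymbol b,\varepsilon)$-holomorphic functions from below by a multiple of $(\sum_{j>N}b_j^2)^{1/2}$. This identifies the algebraic rate but detects no correction to it. For a single polydisc with radii $(j+1)^r$, Bonito, DeVore, Guignard, Jantsch and Petrova [2] relate polynomial approximation to the counting of multiplicative partitions, where factors $\exp(O(\sqrt{\log N}))$ are classical [9]. In fixed dimension and for mixed smoothness, Smolyak grids are known to lose logarithmic factors in cubature [8]. We are not aware of matching bounds beyond the algebraic rate for (1.1) under $(\boldsymbol b,\varepsilon)$-holomorphy.

Our first result, Thm. 4.1, provides such bounds for $b_j\sim\theta j^{-r}$. Let $E_N^{(1)}$ be the minimal worst case error of $N$-point rules, and let $E_N^{(2)}$ be its counterpart for nested sparse grids anchored at the origin. Then
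$$\log\big(N^{2r-1}E^{(s)}_N\big)\sim\sqrt s\,\kappa\,(\log N)^{r/(2r-1)},\qquad s\in\{1,2\}.\tag{1.2}$$
The exponent exceeds $1/2$, because the union of polydiscs permits factorial growth of the Taylor coefficients. With suitable index sets, the nested interpolatory Smolyak rule comes within ten percent of the constant $\sqrt2\,\kappa$.

Our second result, Thm. 4.3, treats all positive nonincreasing $\boldsymbol b\in\ell^1$. It determines exactly how far the hypothesis $\boldsymbol b\in\ell^p$ can be weakened if a logarithmic loss is accepted. Membership in weak $\ell^p$ is not sufficient.

The lower bounds use squares of polynomials which vanish at the nodes, a classical device in cubature [10]. The main difficulty is a matching upper bound, since termwise Cauchy estimates give a larger constant. We embed $I$ in a family of functionals $I(t)$ which, on a circle $|t|=R>1$, are small perturbations of probability measures, and we truncate the expansion in $t$. Controlling weighted partial sums through one auxiliary complex variable is familiar from Dirichlet series [6]. To save the factor $\sqrt2$, we evaluate a Laplacian in $n$ variables with $n+2$ points. The formula for this is the one used by Coppersmith and Winograd [5] to bound the border rank of their tensor. The separate treatment of finitely many leading variables follows [3, 4].

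### 1.1 Outline

Section 2 defines the minimal errors and provides the tools for the lower bounds. Section 3 constructs quadrature rules. Its main result, Thm. 3.3, makes the dependence of the error on $\|\boldsymbol b\|_{\ell^q}$ explicit. The two main theorems are deduced in Section 4. Section 5 contains an application to model reduction and states the limitations of the results.

### 1.2 Notation and preliminaries

We write $\mathcal F$ for the finitely supported multiindices in $\mathbb N_0^{\mathbb N}$, and $\mathbf 1_S\in\mathcal F$ for the indicator of a finite set $S\subset\mathbb N$. A set $\Lambda\subseteq\mathcal F$, possibly empty, is *downward closed* if with $\boldsymbol\nu$ it contains all $\boldsymbol\nu'\le\boldsymbol\nu$. The coefficient of $z^l$ in a univariate polynomial $g$ is $g_l$. Polynomials in $\boldsymbol z=(z_j)_j$ involve finitely many variables. Throughout,
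$$\gamma:=\min_{x>0}\frac{\mathrm e^x-1}{x^2}=1.5441\ldots,$$
and $x_*=1.5936\ldots$ denotes the minimizer. Thus
$$1+\gamma x^2\le \mathrm e^x\quad(x\ge0),\qquad 1+\gamma x_*^2=\mathrm e^{x_*}.\tag{1.3}$$
The inequality gives the lower bounds, and the equality is used in the upper bounds.

## 2 Lower bounds

### 2.1 $(\boldsymbol b,\varepsilon)$-holomorphy and minimal errors

We work with the scalar unit ball corresponding to [11, Assumption 2.1].

**Assumption 2.1.** *The sequence $\boldsymbol b\in\ell^1(\mathbb N)$ is positive and nonincreasing, and $\varepsilon>0$. With*
$$O:=\Big\{\boldsymbol z\in\mathbb C^{\mathbb N}:\ \sum_j b_j\max\{|z_j|-1,0\}\le\varepsilon\Big\},$$
*the class $\mathcal H$ consists of all $u:O\to\mathbb C$ which are continuous in the product topology, bounded by $1$, real on $U$, and such that each truncation $u(z_1,\dots,z_n,0,\dots)$ is holomorphic near $O\cap\mathbb C^n$.*

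For a linear functional $Q$ put $\operatorname{err}(Q):=\sup_{u\in\mathcal H}|Iu-Qu|$.

**Definition 2.2.** *Let $N\in\mathbb N_0$.*

*(i) $E_N^{(1)}$ is the infimum of $\operatorname{err}(Q)$ over all rules with at most $N$ nodes in $U$ and real weights.*

*(ii) A nested sparse grid is a set $\{(\chi_{j,\nu_j})_{j\in\mathbb N}:\boldsymbol\nu\in\Lambda\}$, where $\Lambda$ is finite and downward closed and, for each $j$, the points $\chi_{j,0}=0,\chi_{j,1},\ldots\in[-1,1]$ are distinct. $E_N^{(2)}$ is the infimum of $\operatorname{err}(Q)$ over all such grids with $|\Lambda|\le N$ and all real weights.*

*(iii) Fix distinct points $\chi_0=0,\chi_1,\ldots\in[-1,1]$ such that, for some $\tau>0$ and all $n$, the first $n+1$ have Lebesgue constant at most $(n+1)^\tau$. Let $Q_n$ be the associated interpolatory rules, $Q_{-1}:=0$, and*
$$\Delta_n:=Q_n-Q_{n-1},\qquad\Delta_{\boldsymbol\nu}:=\bigotimes_j\Delta_{\nu_j},\qquad Q_\Lambda:=\sum_{\boldsymbol\nu\in\Lambda}\Delta_{\boldsymbol\nu}.$$
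*$E_N^{\rm Sm}$ is the infimum of $\operatorname{err}(Q_\Lambda)$ over downward closed $\Lambda$ with $|\Lambda|\le N$.*

Item (iii) is the nested Smolyak quadrature of [11, Rmk. 3.1]. As there, all points of a grid are counted. Clearly $E_N^{(1)}\le E_N^{(2)}\le E_N^{\rm Sm}$.

**Remark 2.3.** Our lower bounds come from polynomials $u\in\mathcal H$ vanishing at the nodes. Applied to $\pm u$ and to the nodes selected for the zero function, the bounds for $E_N^{(1)}$ hold for adaptive and nonlinear deterministic algorithms too. By the Hahn–Banach theorem, the upper bounds extend to integrands with values in a real Banach space.

### 2.2 Integrands vanishing at the nodes

For $\zeta>0$, $J\in\mathbb N_0$ and finite $S\subset\mathbb N$ put
$$t_S:=\prod_{j\in S}\frac{\gamma\zeta^2b_j^2}{3},\qquad \varepsilon_J:=\varepsilon+2\sum_{j>J}b_j .$$

**Lemma 2.4.** *Let $\mathcal S$ be a finite family of finite subsets of $\{J+1,J+2,\dots\}$, with $t_S\ge t>0$ for all $S\in\mathcal S$. Then*
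$$E_N^{(1)}\ge \mathrm e^{-\zeta\varepsilon_J}\,t\,(|\mathcal S|-N).\tag{2.1}$$
*If all members of $\mathcal S$ have cardinality $k$, then*
$$E_N^{(2)}\ge \mathrm e^{-\zeta\varepsilon_J}\,t\,(|\mathcal S|-2^{-k}N).\tag{2.2}$$

*Proof.* For $\boldsymbol z\in O$ we have $\sum_{j>J}b_j(|z_j|+1)\le\varepsilon_J$. Hence (1.3) gives
$$\sum_{S\in\mathcal S}\prod_{j\in S}\gamma\zeta^2b_j^2(|z_j|+1)^2\le\prod_{j>J}\big(1+\gamma\zeta^2b_j^2(|z_j|+1)^2\big)\le \mathrm e^{\zeta\varepsilon_J}.\tag{2.3}$$

Define $\Phi:O\to\mathbb C^{\mathcal S}$ by $\Phi_S(\boldsymbol z):=\mathrm e^{-\zeta\varepsilon_J/2}\prod_{j\in S}\sqrt\gamma\,\zeta b_jz_j$. By (2.3), $\|\Phi(\boldsymbol z)\|_2\le1$. Given $N$ nodes, let $V\subseteq\mathbb R^{\mathcal S}$ be spanned by the values of $\Phi$ at these nodes, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Then $u:=\Phi^\top\Pi\Phi$ belongs to $\mathcal H$ and vanishes at the nodes. Since $I(\Phi_S\Phi_{S'})=0$ for $S\ne S'$,
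$$Iu=\mathrm e^{-\zeta\varepsilon_J}\sum_{S\in\mathcal S}\Pi_{SS}\,t_S\ge \mathrm e^{-\zeta\varepsilon_J}\,t\,(|\mathcal S|-\dim V).\tag{2.4}$$
This proves (2.1).

Next consider a nested sparse grid with $|\Lambda|\le N$, and set
$$u(\boldsymbol z):=\mathrm e^{-\zeta\varepsilon_J}\sum_{\{S\in\mathcal S\,:\,2\cdot\mathbf 1_S\notin\Lambda\}}\ \prod_{j\in S}\gamma\zeta^2b_j^2\,z_j(z_j-\chi_{j,1}).$$
By (2.3), $u\in\mathcal H$. The product belonging to $S$ is nonzero at the node with index $\boldsymbol\nu$ only if $\boldsymbol\nu\ge2\cdot\mathbf 1_S$. By downward closedness, $u$ vanishes on the grid. Each product has integral $t_S$.

If $2\cdot\mathbf 1_S\in\Lambda$, then $\Lambda$ contains at least $2^k$ multiindices with support exactly $S$. Hence at most $2^{-k}N$ members of $\mathcal S$ are omitted from the sum, and (2.2) follows. ☐

**Lemma 2.5.** *Let $k,J\in\mathbb N$ with $J\ge k^2$, and let $v>0$. The number of sets $S\subset\{J+1,J+2,\dots\}$ with $|S|=k$ and $\prod_{j\in S}j\le J^k\mathrm e^{v+2}$ is at least*
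$$\frac{J^k\mathrm e^vv^{k-1}}{k!\,(k-1)!}.$$

*Proof.* The substitution $x_i=J\mathrm e^{w_i}$ shows that $A:=\{\boldsymbol x\in[J,\infty)^k:\prod_i x_i\le J^k\mathrm e^{v+1}\}$ has volume
$$J^k\int_0^{v+1}\frac{\mathrm e^ww^{k-1}}{(k-1)!}\,\mathrm dw\ge\frac{J^k\mathrm e^vv^{k-1}}{(k-1)!}.$$
Rounding down maps $A$ into itself, so $A$ contains at least that many integer points. At least a fraction $1/k!$ of them satisfy $j_1\le\dots\le j_k$. On these, the map $(j_i)_i\mapsto\{j_i+i:1\le i\le k\}$ is injective. It increases the product by a factor of at most $(1+k/J)^k\le\mathrm e$. ☐

## 3 Upper bounds

### 3.1 Derivatives at the origin and their cost

We first approximate $I$ by *differential functionals* $Tu=(P(\partial)u)(\boldsymbol 0)$, where $P$ is a real polynomial. The homogeneous parts of $T$ are those of $P$.

**Definition 3.1.** *$\operatorname{cost}_1(T)$ is the least $n$ such that $T$ is a limit of rules with at most $n$ nodes in $(-1,1)^D$, for some fixed finite $D$. The limit is uniform over functions which are holomorphic and bounded by $1$ on the unit polydisc of $\mathbb C^D$. Further, $\operatorname{cost}_2(T)$ is the least cardinality of a downward closed set containing all $\boldsymbol\nu$ for which $\partial^{\boldsymbol\nu}$ occurs in $P$.*

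If $\Lambda$ is such a set, forward differences exhibit $T$ as a limit, for $h\to0$, of rules on the nested sparse grids $h\Lambda$. Consequently $\operatorname{cost}_1\le\operatorname{cost}_2$, and
$$\operatorname{cost}_s(T)\le N\quad\Longrightarrow\quad E_N^{(s)}\le\operatorname{err}(T),\qquad s\in\{1,2\}.\tag{3.1}$$
Both costs are subadditive. They are submultiplicative under tensor products in disjoint sets of variables.

### 3.2 Polynomials with an exponential majorant

**Proposition 3.2.** *Let $p_0,\delta\in(0,1)$. There are $\beta_*>0$ and $C\ge1$ with the following property. Let $q\in[p_0,1]$, $\sigma:=2/q-1$, $s\in\{1,2\}$, and let $0<\beta_j\le\beta_*$ satisfy*
$$Z:=s^{1-q/2}\sum_j(\gamma\beta_j^2/3)^{q/2}<\infty .$$
*Then for every $M\in\mathbb N_0$ there is a differential functional $T$, each homogeneous part of which has $\operatorname{cost}_s$ at most $M$, such that*
$$|If-Tf|\le C(M+1)^{-\sigma}\exp\Big(\frac2q(1+\delta)Z\Big)\tag{3.2}$$
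*for all polynomials $f$ satisfying*
$$|f(\boldsymbol z)|\le\exp\Big(\sum_j\beta_j|z_j|\Big)\qquad\text{for all finitely supported }\boldsymbol z\in\mathbb C^{\mathbb N}.\tag{3.3}$$

*Proof.* **1st Step:** We fix the parameters. Choose $\xi>0$ and then $m\in\mathbb N$ such that
$$(1+\xi)\mathrm e^{2\xi/p_0}\le1+\delta,\qquad(1-\mathrm e^{-\xi m})^{-1}\le1+\delta .$$
Put $R:=\mathrm e^{\sigma\xi}\ge \mathrm e^\xi$ and
$$a_j:=\Big(\frac{\gamma\beta_j^2}{3s}\Big)^{q/2},\quad\lambda_j:=\Big\lceil\frac{\log(1/a_j)}\xi\Big\rceil,\quad Y_j:=\frac{x_*R^{-\lambda_j/2}}{\beta_j},\quad\alpha_j:=\frac1{3Y_j^2}.$$
Then $Z=s\sum_ja_j$, $\mathrm e^{-\xi\lambda_j}\le a_j$ and $R^{\lambda_j}\le \mathrm e^{\sigma\xi}a_j^{-\sigma}$. By the equality in (1.3),
$$\alpha_j(\mathrm e^{x_*}-1)=\tfrac13\gamma\beta_j^2R^{\lambda_j}=sa_j^{1+\sigma}R^{\lambda_j}\le \mathrm e^{\sigma\xi}sa_j.\tag{3.4}$$
For $\beta_*\le1$ we have $a_j\le\beta_*^{p_0}$. We may therefore choose $\beta_*$, depending only on $p_0$ and $\delta$, so small that for all $j$
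$$\lambda_j\ge3m,\qquad\alpha_j\le\tfrac13,\qquad\sum_{l\ge1}\big(x_*^2R^{3m-\lambda_j}\big)^l\le\xi/2.\tag{3.5}$$
In particular $Y_j\ge1$.

**2nd Step:** We deform the integral. For $t\in\mathbb C$ and a univariate polynomial $g$ define
$$\begin{aligned}P_j(t)g&:=(1-\alpha_j)g(0)+\frac{\alpha_j}2\big(g(Y_jt^{\lambda_j/2})+g(-Y_jt^{\lambda_j/2})\big)=g_0+\frac13\sum_{l\ge1}Y_j^{2l-2}t^{l\lambda_j}g_{2l},\\
I_j(t)g&:=P_j(t)g+\sum_{l\ge2}\Big(\frac1{2l+1}-\frac{Y_j^{2l-2}}3\Big)t^{\lambda_j+3m(l-1)}g_{2l}.\end{aligned}\tag{3.6}$$
Both are polynomials in $t$, and $I_j(1)g=\frac12\int_{-1}^1g(y)\,\mathrm dy$.

Let $|t|=R$, and let $|g(z)|\le \mathrm e^{\beta_j|z|}$ on $\mathbb C$. Since $\beta_j|Y_jt^{\lambda_j/2}|=x_*$,
$$|P_j(t)g|\le1+\alpha_j(\mathrm e^{x_*}-1).$$
Cauchy's estimate on $|z|=1/\beta_j$ gives $|g_l|\le\mathrm e\beta_j^l$. The bracket in the last sum of (3.6) has modulus at most $Y_j^{2l-2}/3$. By (3.5) and $\mathrm e/2<\gamma$, that sum is bounded by
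$$\frac{\mathrm e}3\beta_j^2R^{\lambda_j}\sum_{l\ge2}\big(x_*^2R^{3m-\lambda_j}\big)^{l-1}\le\frac\xi3\gamma\beta_j^2R^{\lambda_j}.$$
With (3.4) we conclude
$$|I_j(t)g|\le1+(1+\delta)sa_j.\tag{3.7}$$

Since $I_j(t)1=1$, the product $I(t):=\bigotimes_jI_j(t)$ is defined on polynomials. Write $I(t)=\sum_{n\ge0}t^nG_n$. If $f$ satisfies (3.3), we apply (3.7) in one variable after another and obtain $|I(t)f|\le \mathrm e^{(1+\delta)Z}$ for $|t|=R$. Hence $|G_nf|\le R^{-n}\mathrm e^{(1+\delta)Z}$. For $n_0\in\mathbb N_0$ let $T:=\sum_{n<n_0}G_n$. As $I(1)=I$,
$$|If-Tf|\le(1-\mathrm e^{-\xi})^{-1}\mathrm e^{-\sigma\xi n_0+(1+\delta)Z}.\tag{3.8}$$

**3rd Step:** We bound the cost for $s=2$. Identifying functionals with formal power series in the $\partial_j$, formula (3.6) reads
$$I_j(t)=1+\sum_{l\ge1}c_{j,l}(t)\partial_j^{2l},\qquad c_{j,1}(t)=\frac{t^{\lambda_j}}6,\qquad t^{\lambda_j+3m(l-1)}\text{ divides }c_{j,l}(t).\tag{3.9}$$
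Here we used $\lambda_j\ge3m$. Thus $T$ involves only derivatives with multiindices in the downward closed set
$$\Lambda:=\Big\{\boldsymbol\nu\in\mathcal F:\sum_{j\in\operatorname{supp}\boldsymbol\nu}\big(\lambda_j+3m(\lceil\nu_j/2\rceil-1)\big)<n_0\Big\}.$$
For any function $W$ on a countable set, $|\{W<n_0\}|\le \mathrm e^{\xi n_0}\sum\mathrm e^{-\xi W}$ (Rankin's trick). Therefore
$$|\Lambda|\le \mathrm e^{\xi n_0}\prod_j\Big(1+\frac{2a_j}{1-\mathrm e^{-3\xi m}}\Big).$$
This is finite for both values of $s$, so $T$ is a differential functional. For $s=2$ the bound is at most $\mathrm e^{\xi n_0+(1+\delta)Z}$, and it applies to each homogeneous part of $T$.

**4th Step:** We bound the cost for $s=1$. The function $l\mapsto\lambda_j+3m(l-1)$ is subadditive on $\mathbb N$. The coefficients $\tilde c_{j,l}(t)$ of the formal logarithm of $I_j(t)$ therefore have the divisibility property in (3.9) as well. With the finite sets $S_\lambda:=\{j:\lambda_j=\lambda\}$ and $A_\lambda:=\sum_{j\in S_\lambda}\partial_j^2$,
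$$I(t)=\exp\Big(\frac16\sum_\lambda t^\lambda A_\lambda+\sum_j\sum_{l\ge2}\tilde c_{j,l}(t)\partial_j^{2l}\Big).$$
Give $A_\lambda$ the weight $\lambda$, and give $\partial_j^{2l}$, $l\ge2$, the weight $\lambda_j+3m(l-1)$. Then $T$ is a finite linear combination of products of these operators with total weight less than $n_0$. The operators are homogeneous, so the same holds for each homogeneous part of $T$.

Let $\mathrm e^{\boldsymbol x\cdot\partial}$ denote translation by $\boldsymbol x$. By Taylor's formula,
$$\begin{aligned}A_\lambda&=\lim_{h\to0}\Big[\frac2{h^2}\sum_{j\in S_\lambda}(\mathrm e^{h\partial_j}-1)-\frac2{h^3}\big(\mathrm e^{h^2\mathbf 1_{S_\lambda}\cdot\partial}-1\big)\Big],\\ \partial_j^{2l}&=\lim_{h\to0}h^{-2l}(\mathrm e^{h\partial_j}-1)^{2l}.\end{aligned}\tag{3.10}$$
These limits hold in operator norm, from the bounded holomorphic functions on a finite-dimensional polydisc to those on any strictly smaller one. They may thus be inserted into products.

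The resulting rules have nodes $h\boldsymbol\nu+h^2\sum_\lambda k_\lambda\mathbf 1_{S_\lambda}$ with $\boldsymbol\nu,\boldsymbol k\in\mathcal F$. Consider the subadditive function
$$W(\boldsymbol\nu,\boldsymbol k):=\sum_{j\in\operatorname{supp}\boldsymbol\nu}\big(\lambda_j+m(\nu_j-1)\big)+\sum_\lambda\lambda k_\lambda .$$
On the translations in either line of (3.10), $W$ is at most the weight of the operator on the left. For the second line this follows from $2l-1\le3(l-1)$, $l\ge2$. Hence all nodes satisfy $W<n_0$. With $C_0:=\prod_{\lambda\ge1}(1-\mathrm e^{-\xi\lambda})^{-1}<\infty$, their number is at most
$$C_0\,\mathrm e^{\xi n_0}\prod_j\Big(1+\frac{a_j}{1-\mathrm e^{-\xi m}}\Big)\le C_0\,\mathrm e^{\xi n_0+(1+\delta)Z}.$$

**5th Step:** Let $n_0$ be the largest positive integer with $C_0\mathrm e^{\xi n_0+(1+\delta)Z}\le M$. If there is none, let $n_0=0$, so that $T=0$. In either case the cost condition holds, and
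$$M+1\le2C_0\,\mathrm e^{\xi(n_0+1)+(1+\delta)Z}.$$
Inserting this into (3.8) and using $1+\sigma=2/q\le2/p_0$ gives (3.2). ☐

### 3.3 Error bounds for $(\boldsymbol b,\varepsilon)$-holomorphic functions

For $q\in(0,1)$ and $\boldsymbol b\in\ell^q$ define
$$\Omega_s(q):=s^{1-q/2}\sum_j\Big(\sqrt{\frac\gamma3}\,\frac{b_j}\varepsilon\Big)^q,\qquad\Psi_s(q):=\frac{1-q}q\big(2\Omega_s(q)\big)^{1/(1-q)}.\tag{3.11}$$
The constant in the next theorem is independent of $q$. This will allow us to choose $q$ depending on $N$.

**Theorem 3.3.** *Let Assumption 2.1 hold, let $0<p_0<p_1<1$, $\boldsymbol b\in\ell^{p_1}$ and $\delta>0$. There is $C=C(\boldsymbol b,\varepsilon,p_0,p_1,\delta)$ such that*
$$E_N^{(s)}\le CN^{-(2/q-1)}\exp\big((1+\delta)\Psi_s(q)\big)\tag{3.12}$$
*for $s\in\{1,2\}$, all $N\in\mathbb N$, and all $q\in[p_0,p_1]$ with $\boldsymbol b\in\ell^q$.*

*Proof.* We construct a differential functional and use (3.1). The truncations of $u\in\mathcal H$ belong to $\mathcal H$ and converge boundedly to $u$ on $U$. It therefore suffices to estimate the error for $u$ depending on finitely many variables.

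**1st Step:** We decompose $u$. Choose $\delta_1\in(0,1/4)$ with
$$\Big(\frac{1+\delta_1}{(1-\delta_1)(1-2\delta_1)}\Big)^{1/(1-p_1)}\le1+\delta.\tag{3.13}$$
Put $\varepsilon':=(1-\delta_1)\varepsilon$ and $\rho:=1+\delta_1\varepsilon/\|\boldsymbol b\|_{\ell^1}$, and fix $J$ with $\sum_{j>J}b_j\le\delta_1\varepsilon'$. Then $O$ contains every $\boldsymbol z$ with $|z_j|\le\rho$ for $j\le J$ and $\sum_{j>J}b_j|z_j|\le\varepsilon'$.

Let $u_{n,d}$ be the part of the Taylor series of $u$ of degree $n$ in the first $J$ variables and degree $d$ in the others. Then $u=\sum_{n,d\ge0}u_{n,d}$ uniformly on $U$. Set $\beta_j:=db_j/\varepsilon'$. We scale the two groups of variables separately and apply Cauchy's estimate. Together with $x\le \mathrm e^{x-1}$, this gives
$$|u_{n,d}(\boldsymbol z)|\le\rho^{-n}\Big(\sum_{j>J}\frac{b_j|z_j|}{\varepsilon'}\Big)^d\le\rho^{-n}\mathrm e^{-d}\exp\Big(\sum_{j>J}\beta_j|z_j|\Big)$$
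whenever $|z_1|,\dots,|z_J|\le1$.

Take $\beta_*$ from Prop. 3.2 for $p_0$ and $\delta_1$. Let $K=K(d)\ge J$ be minimal such that $\beta_j\le\beta_*$ for all $j>K$. Since $b_j\le Cj^{-1/p_1}$, we have $K\le J+Cd^{p_1}$. If $|z_1|,\dots,|z_K|\le1$, the choice of $J$ yields
$$|u_{n,d}(\boldsymbol z)|\le\rho^{-n}\mathrm e^{-(1-\delta_1)d}\exp\Big(\sum_{j>K}\beta_j|z_j|\Big).\tag{3.14}$$

**2nd Step:** We distribute the points. Put
$$B_{n,d}:=(n+1)^J(d+1)^{K+1},\qquad M_{n,d}:=\Big\lfloor\frac N{4(n+1)^2(d+1)^2B_{n,d}}\Big\rfloor .$$
Let $f_{n,d}$ be the polynomial obtained by integrating $u_{n,d}$ over the first $K$ variables. It obeys the bound (3.14), and $If_{n,d}=Iu_{n,d}$.

Let $T$ be the functional from Prop. 3.2 for $(\beta_j)_{j>K}$ and $M=M_{n,d}$. If $d=0$, then $f_{n,d}$ is constant. In this case we take evaluation at $\boldsymbol0$ for $M\ge1$ and $T=0$ for $M=0$, so that (3.2) holds with $Z=0$.

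The map $T_{n,d}u:=Tf_{n,d}$ is a sum of $d+1$ tensor products. In each of them one factor is a homogeneous part of $T$. The other is a differential functional in the first $K$ variables with multiindices in
$$\Gamma_{n,d}:=\{0,\dots,n\}^J\times\{0,\dots,d\}^{K-J}.$$
Hence $\operatorname{cost}_s(T_{n,d})\le B_{n,d}M_{n,d}$. Only finitely many $T_{n,d}$ are nonzero. Since $(\pi^2/6)^2<4$, their sum has cost at most $N$.

**3rd Step:** We sum the errors. The quantity $Z$ belonging to $(\beta_j)_{j>K}$ is at most $\Omega_s(q)d^q/(1-\delta_1)$. By (3.2) and (3.14), the total error is bounded by
$$CN^{-(2/q-1)}\,\mathrm e^{H}\sum_{n,d\ge0}\rho^{-n}\mathrm e^{-\delta_1d}\big(4(n+1)^2(d+1)^2B_{n,d}\big)^{2/p_0},\tag{3.15}$$
where
$$H:=\sup_{d\ge0}\Big(\frac2q\,\frac{1+\delta_1}{1-\delta_1}\,\Omega_s(q)d^q-(1-2\delta_1)d\Big).$$
The series is independent of $q$. It converges because $K(d)\log(d+1)=o(d)$. Finally, for $A,c>0$,
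$$\sup_{x\ge0}\Big(\frac2qAx^q-cx\Big)=\frac{1-q}q(2A)^{1/(1-q)}c^{-q/(1-q)}.$$
With (3.13) this gives $H\le(1+\delta)\Psi_s(q)$. ☐

For the interpolatory Smolyak rule, termwise estimates give the same bound with a slightly larger constant.

**Proposition 3.4.** *Thm. 3.3 holds for $E_N^{\rm Sm}$, with $s=2$ and with $\gamma$ replaced by $\mathrm e^2/4$ in (3.11). The constant $C$ then also depends on $\tau$.*

*Proof.* We first find a substitute for Prop. 3.2, using its notation with $s=2$ and with $\mathrm e^2/4$ in place of $\gamma$. Thus $2a_j^{1+\sigma}=\mathrm e^2\beta_j^2/12$ and $Z=2\sum_ja_j$.

The functional $\Delta_l$ annihilates polynomials of degree less than $l$ and has norm at most $2(l+1)^\tau$ on $C([-1,1])$. Since $\chi_0=0$, we have $\Delta_1=0$ and $\Delta_2y^2=1/3$. If $|g(z)|\le \mathrm e^{\beta_j|z|}$, then $|g_2|\le \mathrm e^2\beta_j^2/4$ and $|g_l|\le\mathrm e\beta_j^l$. For $\beta_*\le1/2$ it follows that
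$$|\Delta_0g|\le1,\qquad|\Delta_2g|\le2a_j^{1+\sigma}+C\beta_j^3,\qquad|\Delta_lg|\le C(l+1)^\tau\beta_j^l\quad(l\ge3).$$
Denote these bounds by $D_{j,l}$, with $D_{j,1}:=0$. Put $a_{j,0}:=1$, $a_{j,1}:=a_j$ and $a_{j,l}:=a_j(\delta/2)^{l-2}$ for $l\ge2$. If $\beta_*$ is small enough, depending on $p_0,\delta,\tau$, then
$$\sum_{l\ge0}a_{j,l}\le1+2(1+\delta)a_j,\qquad\sum_{l\ge0}D_{j,l}\,a_{j,l}^{-\sigma}\le1+2(1+\delta)a_j .$$
Let $x:=\mathrm e^{(1+\delta)Z}/(M+1)$. The set $\Lambda:=\{\boldsymbol\nu:\prod_ja_{j,\nu_j}>x\}$ is downward closed, and the first inequality gives $|\Lambda|\le M$. The second shows that every $f$ satisfying (3.3) obeys
$$\sum_{\boldsymbol\nu\notin\Lambda}|\Delta_{\boldsymbol\nu}f|\le x^\sigma\mathrm e^{(1+\delta)Z}=(M+1)^{-\sigma}\exp\Big(\frac2q(1+\delta)Z\Big).\tag{3.16}$$

Now follow the proof of Thm. 3.3. Let $\Lambda_{n,d}:=\Gamma_{n,d}\times\Lambda$, where $\Lambda$ is the set just constructed for $\delta_1$, $(\beta_j)_{j>K}$ and $M_{n,d}$. For $d=0$ use $\Lambda=\{\boldsymbol0\}$ if $M_{n,0}\ge1$, and $\Lambda=\emptyset$ otherwise. The union $\Lambda_N$ of the $\Lambda_{n,d}$ is downward closed and has at most $N$ elements. Moreover,
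$$|(I-Q_{\Lambda_N})u_{n,d}|\le\sum_{\boldsymbol\nu\notin\Lambda_{n,d}}|\Delta_{\boldsymbol\nu}u_{n,d}| .$$
Only multiindices whose first $K$ entries $\boldsymbol\nu'$ lie in $\Gamma_{n,d}$ contribute. For each such $\boldsymbol\nu'$, apply (3.14) and (3.16) to $\Delta_{\boldsymbol\nu'}u_{n,d}$. Since $\sum_{\boldsymbol\nu'\in\Gamma_{n,d}}\|\Delta_{\boldsymbol\nu'}\|\le B_{n,d}^{\tau+2}$, we obtain (3.15) with the additional factor $B_{n,d}^{\tau+2}$ in the series. The series still converges. ☐

## 4 Deviation from the algebraic rate

### 4.1 Algebraically decaying sequences

**Theorem 4.1.** *Let Assumption 2.1 hold with $j^rb_j\to\theta$, where $r>1$ and $\theta>0$. Put*
$$\omega:=\sqrt{\frac\gamma3}\,\frac\theta\varepsilon,\qquad\kappa:=(4r-2)(2\omega)^{1/(2r-1)}.$$
*Then, for $s\in\{1,2\}$ and $N\to\infty$,*
$$E_N^{(s)}=N^{-(2r-1)}\exp\Big((\sqrt s\,\kappa+o(1))(\log N)^{r/(2r-1)}\Big).\tag{4.1}$$
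*For the Smolyak rule, with $c_r:=(\mathrm e^2/(4\gamma))^{1/(4r-2)}<1.1$,*
$$\sqrt2\,\kappa-o(1)\le\frac{\log(N^{2r-1}E_N^{\rm Sm})}{(\log N)^{r/(2r-1)}}\le c_r\sqrt2\,\kappa+o(1).\tag{4.2}$$

*Proof.* Let $L:=\log N$ and
$$k:=\Big\lceil\big(2\omega\,s^{r-1/2}L^r\big)^{1/(2r-1)}\Big\rceil .\tag{4.3}$$
Since $r>1$, we have $k\log L=o(L)$ and $\log L=o(k)$. Claim (4.1) is equivalent to $E_N^{(s)}=N^{1-2r}\mathrm e^{(4r-2)k+o(k)}$.

**1st Step:** We prove the lower bound. Let $J:=k^2$ and $\zeta:=2k/\varepsilon$, so that $\zeta\varepsilon_J=2k+o(k)$. For large $N$ define $v>0$ by
$$\frac{J^k\mathrm e^vv^{k-1}}{k!\,(k-1)!}=2s^{-k}N .$$
The left-hand side increases from $0$ to $\infty$ with $v$. At $v=cL$, for fixed $c>0$, its logarithm is $cL+o(L)$. Hence $v\sim L$, and Stirling's formula gives
$$X:=J^k\mathrm e^{v+2}=s^{-k}N\Big(\frac{k^2}{\mathrm e^2L}\Big)^k\mathrm e^{o(k)}.$$
By Lemma 2.5 there are at least $2s^{-k}N$ sets $S\subset\{J+1,J+2,\dots\}$ with $|S|=k$ and $\prod_{j\in S}j\le X$. As $J\to\infty$, they satisfy $t_S\ge(2k\omega)^{2k}X^{-2r}\mathrm e^{o(k)}$ uniformly. Lemma 2.4 now yields
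$$\begin{aligned}E_N^{(s)}&\ge \mathrm e^{-2k+o(k)}(2k\omega)^{2k}X^{-2r}s^{-k}N\\&=N^{1-2r}\Big(\mathrm e^{2r-1}\,\frac{2\omega s^{r-1/2}L^r}{k^{2r-1}}\Big)^{2k}\mathrm e^{o(k)}=N^{1-2r}\mathrm e^{(4r-2)k+o(k)}.\end{aligned}$$

**2nd Step:** We prove the upper bound. Apply Thm. 3.3 with $p_0=1/r$, a fixed $p_1\in(1/r,1)$, and $q:=(1+\eta)/r$, where $\eta:=k/L\to0$. Then
$$N^{1-2/q}\le N^{1-2r}\mathrm e^{2rk}.$$
Moreover $\sum_jb_j^q\sim\theta^{1/r}/\eta$, so that $\Omega_s(q)\sim s^{1-1/(2r)}\omega^{1/r}L/k$. By (4.3),
$$(2\Omega_s(q))^r\sim(2k)^{r-1}.$$
Since $1/(1-q)=r/(r-1)+O(\eta)$ and $\eta\log\Omega_s(q)\to0$, we obtain $\Psi_s(q)\sim2(r-1)k$. Thus, for every fixed $\delta>0$,
$$\log\big(N^{2r-1}E_N^{(s)}\big)\le\big(2r+2(1+\delta)(r-1)+o(1)\big)k .$$
As $\delta$ is arbitrary, (4.1) follows.

**3rd Step:** The lower bound in (4.2) follows from $E_N^{\rm Sm}\ge E_N^{(2)}$. For the upper bound, repeat the second step with Prop. 3.4. This multiplies $\omega$ by $(\mathrm e^2/(4\gamma))^{1/2}$, and hence $\kappa$ by $c_r$. ☐

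**Remark 4.2.** By (4.1), the best effective rate is
$$-\frac{\log E_N^{(1)}}{\log N}=2r-1-\frac{\kappa+o(1)}{(\log N)^{(r-1)/(2r-1)}}.$$
For $r=2$ the deficit decays like $(\log N)^{-1/3}$. Decreasing $\theta$ reduces its leading coefficient in proportion to $\theta^{1/(2r-1)}$, but does not change its order. This agrees qualitatively with the experiments in [11, Sec. 4]. Furthermore,
$$E_N^{(2)}/E_N^{(1)}=\exp\Big(\big((\sqrt2-1)\kappa+o(1)\big)(\log N)^{r/(2r-1)}\Big),$$
which grows faster than every power of $\log N$.

### 4.2 An inverse theorem

**Theorem 4.3.** *Let Assumption 2.1 hold and let $p\in(0,1)$. The following are equivalent:*

*(i) $E_N^{(1)}=O(N^{-(2/p-1)}(\log N)^A)$ for some $A\ge0$;*

*(ii) $E_N^{\rm Sm}=O(N^{-(2/p-1)}(\log N)^A)$ for some $A\ge0$;*

*(iii) $\sum_{j\le n}b_j^p=O((\log\log n)^{1-p})$ as $n\to\infty$.*

*Proof.* Clearly (ii) implies (i). Below, $q:=p+\eta$ with $\eta>0$ small, and the constants do not depend on $\eta$ or $\zeta$.

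**1st Step:** We show that (i) implies (iii). The numbers $t_S$, over all finite $S\subset\mathbb N$, are summable. Let $(t_i^*)_{i\ge1}$ be their decreasing rearrangement. Apply (2.1) with $J=0$, with the family of the $i$ largest terms, and with $N=\lfloor i/2\rfloor$. Using also $E_0^{(1)}=1$, we get
$$t_i^*\le C\mathrm e^{\zeta\varepsilon_0}\,i^{-2/p}(\log(i+2))^A\qquad(i\ge1).$$
With $x_j:=\sqrt{\gamma/3}\,\zeta b_j$ it follows that
$$\prod_j(1+x_j^q)=\sum_i(t_i^*)^{q/2}\le C\mathrm e^{\zeta\varepsilon_0}\eta^{-A-1}.$$
For all $x\ge0$ we have $\log(1+x^q)\ge x^q/2-x$, as one sees by distinguishing $x\le1$ from $x>1$. Taking logarithms and using $\boldsymbol b\in\ell^1$, we find
$$\zeta^q\sum_jb_j^q\le C\big(\zeta+\log(1/\eta)\big).$$
The choice $\zeta=\log(1/\eta)$ gives
$$\sum_jb_j^{p+\eta}\le C(\log(1/\eta))^{1-p}.\tag{4.4}$$
Now take $\eta=1/\log n$. The indices $j\le n$ with $b_j<n^{-1/p}$ contribute at most $1$ to $\sum_{j\le n}b_j^p$. For the others, $b_j^p\le \mathrm e^{1/p}b_j^{p+\eta}$. Hence (4.4) implies (iii).

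**2nd Step:** We show that (iii) implies (ii). Let $\Sigma(x):=\sum_{j\le x}b_j^p$. By (iii), $\Sigma(x)\le C(\log(\mathrm e+\log x))^{1-p}$ for $x\ge1$. Monotonicity gives $b_j\le\|\boldsymbol b\|_{\ell^1}/j$, and thus
$$\sum_jb_j^{p+\eta}\le C\sum_jb_j^pj^{-\eta}=C\int_0^\infty\Sigma(\mathrm e^{v/\eta})\,\mathrm e^{-v}\,\mathrm dv\le C(\log(1/\eta))^{1-p}.$$
In particular $\boldsymbol b\in\ell^q$ for all $q>p$. Since $(1-p)/(1-q)=1+O(\eta)$, the quantity $\Psi_2(q)$ in Prop. 3.4 is at most $C\log(1/\eta)$. That proposition, with $p_0=p$ and $p_1=(1+p)/2$, yields
$$E_N^{\rm Sm}\le CN^{1-2/q}\eta^{-C}.$$
For $\eta=1/\log N$ we have $N^{-2/q}\le \mathrm e^{2/p^2}N^{-2/p}$, and (ii) follows. ☐

**Example 4.4.** Suppose that $b_j^p=1/(j\log j\,(\log\log j)^\alpha)$ for large $j$, with $\alpha\ge0$. Then $\boldsymbol b\in\ell^p$ if and only if $\alpha>1$. The rate $2/p-1$ is attainable up to a power of $\log N$ if and only if $\alpha\ge p$. In particular it is not attainable in this sense for $b_j=(j\log j)^{-1/p}$.

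## 5 Conclusions and Generalizations

For $b_j\sim\theta j^{-r}$, the second term in the logarithm of the minimal quadrature error has order $(\log N)^{r/(2r-1)}$. Its coefficient is $\kappa$ for arbitrary nodes and $\sqrt2\,\kappa$ for nested sparse grids. The lower bounds use polynomials only. They therefore also hold for the larger class defined by Bernstein polyellipses in [1], whose domain of holomorphy is contained in $O$.

The same constant governs linear model reduction in the mean square sense.

**Corollary 5.1.** *Under the hypotheses of Thm. 4.1, let $\mathcal H(\ell^2)$ be defined as in Assumption 2.1, with values in complex $\ell^2$ and with norm at most $1$ on $O$. Then*
$$D_N:=\sup_{\Phi\in\mathcal H(\ell^2)}\ \inf_{\dim V\le N}\int_U\operatorname{dist}(\Phi(\boldsymbol y),V)^2\,\mathrm d\mu(\boldsymbol y),$$
*where $V$ ranges over subspaces of real $\ell^2$, satisfies (4.1) with $s=1$.*

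*Proof.* Estimate (2.4) holds for every subspace $V$. Hence (2.1) holds for $D_N$, and so does the lower bound in (4.1).

Conversely, let $\Phi$ and $N$ nodes be given. Let $V$ be spanned by the values of $\Phi$ at the nodes, and let $\Pi$ project onto $V^\perp$. Then $\Phi^\top\Pi\Phi\in\mathcal H$ vanishes at the nodes and equals $\operatorname{dist}(\Phi,V)^2$ on $U$. Thus $D_N\le E_N^{(1)}$. ☐

Our results concern the worst case over $\mathcal H$ and count exact function evaluations. The term $o(1)$ in (4.1) refers to fixed $\boldsymbol b$ and $\varepsilon$, and has not been quantified. The formula therefore does not predict the error for a particular integrand at a given $N$.

The rules attaining $\kappa$ and $\sqrt2\,\kappa$ are built from difference quotients, and we make no claim about their numerical stability. It remains open whether $\kappa$ can be attained with moderate weights, and where the constant of the interpolatory Smolyak rule lies in the interval (4.2).
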